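# Maximum Likelihood in Bounded-Treewidth Networks: The Optimal Approximation Ratio via the Chow–Liu Tree

Claude

*Autonomous unpublished manuscript*

## Abstract

Fitting a graphical model of treewidth $k\ge2$ by maximum likelihood is NP-hard. We determine how closely the optimal negative log-likelihood can be approximated. For $m$ observations over a fixed alphabet of size $q$, the best polynomial-time ratio is $\Theta(\log m)$ for every fixed $k\ge 2$, unless P = NP. The leading constant is $\exp(q^{(1+o(1))k})$. The Chow–Liu tree attains this ratio, and it does so even against networks with hidden variables. For polytrees, we prove that the same tree has a constant ratio whenever the alphabet or the in-degree is bounded, improving Dasgupta's logarithmic guarantee. No assumption is made on how the data were generated.

## 1 Introduction

A Bayesian network describes a joint distribution through a directed acyclic graph $\mathcal G$ and a conditional distribution for each variable given its parents. Consider a dataset of $m$ observations of $X=(X_1,\dots,X_n)$, with empirical distribution $P$. The loss of a model $Q$ is its average negative log-likelihood,
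$$L(Q)=\mathbb E_P\log\frac1{Q(X)}.$$
The smallest loss attainable with structure $\mathcal G$ is
$$L(\mathcal G)=\sum_{v=1}^n H(X_v\mid X_{\mathrm{Pa}(v)}).$$

Exact inference is efficient when the moral graph of $\mathcal G$ has small treewidth. This is the undirected graph in which each variable and its parents form a clique. We therefore study the problem
$$\mathrm{OPT}_k=\min_{\mathcal G}L(\mathcal G),\quad\text{subject to: the moral graph of }\mathcal G\text{ has treewidth at most }k.\tag{1}$$
These networks represent the same distributions as Markov networks of treewidth at most $k$ (Lauritzen, 1996), so (1) covers both. An algorithm has *ratio* $\alpha$ if it always returns a feasible network of loss at most $\alpha\,\mathrm{OPT}_k$. Equivalently, its code length for the data is within a factor $\alpha$ of the best.

Chow and Liu (1968) solved the case $k=1$. Srebro (2003) proved that the problem is NP-hard already for $k=2$, even up to a constant additive error in the log-likelihood. Exact methods based on dynamic or integer programming take exponential time in the worst case (Korhonen and Parviainen, 2013; Nie et al., 2014).

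One line of work avoids this cost through greedy or local search (Bach and Jordan, 2001; Elidan and Gould, 2008), without a worst-case ratio. Another assumes that the data come from a distribution of small treewidth, or from one close to it (Narasimhan and Bilmes, 2004; Chechetka and Guestrin, 2007).

A third line seeks guarantees for arbitrary data. Karger and Srebro (2001) recover a fraction $1/(8^kk!(k+1)!)$ of the optimal *gain* over the independent model. That guarantee allows almost all of the independent model's loss to remain, however small $\mathrm{OPT}_k$ is. The loss itself was studied by Dasgupta (1999) for polytrees, the networks whose underlying undirected graph is a forest. He proved that the Chow–Liu tree has ratio $O(\log n)$, and also a ratio logarithmic in the quotient of the largest and smallest marginal entropies. He showed that some constant ratio is NP-hard for in-degree two. Harviainen, Sommer and Sorge (2026) study polytrees under general scores. For evolutionary trees, which have hidden variables, maximum likelihood is NP-hard as well (Roch, 2006). Chor and Tuller (2005) rule out a ratio slightly above one there and give an approximation for sparse sequences.

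For problem (1), we know of no earlier ratio better than $O(n)$, which the independent model achieves, and of no result excluding a constant ratio.

### 1.1 Our Proposal and Contributions

We close this gap. The upper bound rests on a structural fact: a narrow model that compresses the data well behaves like a deterministic rule with few exceptions. Such a rule forces many variables to be near copies of one another, which a tree can exploit. The lower bound shows that the remaining savings are NP-hard to find.

Our contributions are as follows.

- We prove that the loss of the Chow–Liu tree is within a factor $28q^r\log(eqm)$ of that of every latent tree model with $r$ states per node. Taking $r=q^{k+1}$ gives a ratio for (1).
- We prove that ratio $o(\log m)$ is NP-hard for every $k\ge2$, even if the algorithm may use any larger constant treewidth. We also prove that the constant in front of $\log m$ must be doubly exponential in $k$.
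- For polytrees of in-degree at most $d$, where $d\ge2$, we prove the ratio $\min\{d,\ q+6\log(eq)\}$. For binary data this is below 13, whatever the in-degree.

### 1.2 Organization and Notations

Section 2 recalls the Chow–Liu algorithm and introduces the decoding procedure used to analyze it. Section 3 states the results and outlines the arguments. Section 4 gives complete proofs, and Section 5 lists what remains open.

Logarithms are natural, and $[q]=\{0,\dots,q-1\}$. Entropy $H$ and mutual information $I$ refer to $P$ unless stated otherwise. Put $\varphi(t)=t\log(eq/t)$, with $\varphi(0)=0$. This function is increasing and concave on $[0,1]$. For $[q]$-valued random variables, Fano's inequality gives
$$H(U\mid W)\le\varphi\big(\mathbb P(U\ne W)\big).\tag{2}$$

## 2 Algorithm

### 2.1 The Chow–Liu Tree

If each variable has at most one parent, then $L(\mathcal G)$ equals $\sum_vH(X_v)$ minus the total mutual information along the edges. Algorithm 1 therefore minimizes the loss over all such networks.

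> **Algorithm 1** (Chow and Liu, 1968).
> 1. Compute $I(X_u;X_v)$ for all pairs $u,v$.
> 2. Find a spanning tree of maximum total weight.
> 3. Direct it away from any root and return the resulting network $\hat{\mathcal T}$.

**Remark 1.** Algorithm 1 takes $O(n^2(m+q^2))$ operations and does not depend on $k$. Any search that starts from $\hat{\mathcal T}$ and only lowers the loss inherits our guarantees.

### 2.2 Decoding a Latent Tree Model

A *latent tree model* is a Bayesian network on a tree directed away from its root, with a variable $Z_t$ at each node $t$. The variables $X_1,\dots,X_n$ are among the $Z_t$, and $Q$ denotes their marginal law. The values of $Z_t$ are called *states*.

We first put the tree in a standard form. Add a new root $o$ with a single state. Move each observed variable to a leaf by attaching a copy of it, and repeatedly delete unobserved leaves. Split nodes with more than two children using copies, and contract non-root nodes with one child. These steps preserve $Q$ and the bound on the number of states. The leaves are now exactly the observed variables, the root has one child, and every other internal node has two.

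Let $V_t$ be the set of leaves in the subtree of $t$. A *pattern at $t$* is an assignment of values of one of two kinds:

- a *complete* pattern has domain $V_t$;
- a *partial* pattern has domain $V_t\setminus V_u$, where $u$ is in the subtree of $t$, possibly $u=t$. We call $V_u$ its *hole*.

A state $z$ *supports* a pattern $w$ if $Q(w\mid Z_t=z)$ exceeds $1/2$ in the complete case, or $3/4$ in the partial case. These conditional probabilities are defined by the transition kernels, even for states of probability zero.

Suppose that for each $t\ne o$ we have a map $g_t$ from the states of the parent of $t$ to the states of $t$. To *propagate* a state is to apply these maps successively down the tree.

**Lemma 1.** *The maps $g_t$ can be chosen so that the following holds at every node $t$. If $z$ supports a pattern $w$ at $t$, then propagating $z$ from $t$ gives each leaf in the domain of $w$ its value in $w$.*

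Fix these maps and an observation $x$ with $Q(x)>0$. Let $c=\log(4/3)$, and for $U\subseteq V_t$ define
$$\Phi_t(U)=-\log\max_zQ(x_U\mid Z_t=z),\qquad\Phi_t=\Phi_t(V_t).$$

> **Algorithm 2.** $\mathrm{Label}(t)$.
> 1. If $\Phi_t<\log2$, label $t$ with a state supporting $x_{V_t}$, propagate it through the subtree, and return.
> 2. Otherwise, take a deepest node $u$ in the subtree of $t$ with $\Phi_t(V_t\setminus V_u)<c$.
> 3. Label $t$ with a state supporting $x_{V_t\setminus V_u}$. Propagate it to all nodes of the subtree except those strictly below $u$.
> 4. If $u$ is a leaf, replace its label by $x_u$. Otherwise, call Label on both children of $u$.

In Step 2 the node $t$ itself satisfies the inequality, so $u$ exists. Also $u\ne o$, since the child of $o$ has the same leaves as $o$. By Lemma 1, $\mathrm{Label}(o)$ labels every leaf $i$ with $x_i$. We say that a *switch* occurs at $t\ne o$ if the label of $t$ differs from $g_t$ applied to its parent's label.

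**Remark 2.** Algorithm 2 is used only in the analysis. The learner does not need to know $Q$.

## 3 Theoretical Guarantees

### 3.1 Assumptions

**(A1)** Every observed variable takes values in $[q]$, where $q\ge2$.

This is our only assumption on the data. Theorem 3 shows that the ratio for (1) must depend on $q$.

**(A2)** The competing model $Q$ is a latent tree model with at most $r$ states per node, where $r\ge q$.

The tree, its size and its transition probabilities are arbitrary. Thus (A2) includes evolutionary trees and hidden Markov models with position-dependent transitions. It also includes every network of treewidth at most $k$ on $[q]$-valued variables, some of which may be hidden. For such a network, use the bags of a junction tree as nodes, so that $r=q^{k+1}$, and attach each $X_i$ to a bag containing it.

### 3.2 Approximation Guarantees

The first result bounds the number of switches by the loss. The hidden variables may have large entropy, and the bound does not charge for it.

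**Lemma 2.** *On input $x$, $\mathrm{Label}(o)$ produces at most $14\log(1/Q(x))$ switches.*

**Theorem 1 (Latent trees).** *Under (A1) and (A2),*
$$L(\hat{\mathcal T})\le28q^r\log(eqm)\,L(Q)
\qquad\text{and}\qquad
\frac{L(\hat{\mathcal T})}n\le\varphi\Big(\min\Big\{1,\frac{28q^rL(Q)}n\Big\}\Big).$$

The second inequality does not involve $m$ and holds for every distribution $P$. For fixed $q$ and $r$, a small loss $\varepsilon$ per variable under $Q$ implies loss $O(\varepsilon\log(1/\varepsilon))$ per variable under the Chow–Liu tree.

**Corollary 1.** *Under (A1), for every $k\ge1$,*
$$L(\hat{\mathcal T})\le28\,q^{q^{k+1}}\log(eqm)\,\mathrm{OPT}_k.$$

Against polytrees the logarithm disappears.

**Theorem 2 (Polytrees).** *Assume (A1), and let $d\ge2$. Every polytree $\mathcal G$ on $X_1,\dots,X_n$ with in-degree at most $d$ satisfies*
$$L(\hat{\mathcal T})\le\min\{d,\ q+6\log(eq)\}\,L(\mathcal G).$$

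In particular, the problem that Dasgupta (1999) proved hard to approximate within some constant has a 2-approximation.

### 3.3 Computational Limits

**Theorem 3 (Hardness).** *Fix $q\ge2$. In each of the cases below, given a dataset over $[q]$ and a rational $\theta>0$, it is NP-hard to distinguish*
$$\mathrm{OPT}_k\le\theta\qquad\text{from}\qquad\mathrm{OPT}_K\ge\gamma\,\theta\log m.$$

*(i) $k=2$, $K\ge2$ is any constant, and $\gamma>0$ depends only on $K$ and $q$.*

*(ii) $k\ge5$ is any constant, $K=2k-5$, and $\gamma=\exp\big(q^{k-2}/(24k^2)-C_0k^2\log q\big)$, where $C_0$ is an absolute constant.*

Since $\mathrm{OPT}_k$ is nonincreasing in $k$, Theorem 3 and Corollary 1 give the threshold.

**Corollary 2.** *Suppose $\mathrm P\ne\mathrm{NP}$, and fix $q\ge 2$. For every fixed $k\ge2$, the best polynomial-time ratio for (1), as a function of $m$, is $\Theta(\log m)$. As $k\to\infty$, the constants in both the upper and the lower bound are $\exp(q^{(1+o(1))k})$.*

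**Remark 3.** The hardness is not caused by a shortage of data. In our instances $m$ and $n$ are polynomially related. Repeating the observations makes $m$ exceed any fixed power of $n$ and changes only the constant $\gamma$.

### 3.4 A Sketch of the Proofs

For Theorem 1, consider the at most $q^r$ functions from the label of a node to $[q]$. Unless a switch occurs, each agrees with a function of the parent's label. Together they form a forest that contains the observed variables and has small total Hamming length. Shortcutting this forest leaves only observed variables, and (2) turns length into loss.

For Theorem 2, we redirect the edges of the polytree away from a root. When a variable retains most of its parents' entropy, each parent is cheap to encode from it. When it does not, the discarded entropy pays for encoding the parents. These amounts telescope.

For Theorem 3, we create many columns that are nonzero only on a small block of rows. Any of three pairs of other columns can signal the block. If a network uses none of these pairs, the block is confused with a much larger background, and nonzero entries cost $\Omega(\log m)$ each. Choosing a pair for every block within the treewidth bound amounts to satisfying a formula. A cover-free family supplies doubly exponentially many such columns, at no extra cost when the formula is satisfiable.

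## 4 Proofs

### 4.1 Proof of Lemma 1

Fix a node $t$ and a state $z$. We claim that one pattern $w_{t,z}$ supported by $z$ extends all the others.

The empty pattern is supported. Any two supported patterns have probabilities summing to more than one, so they agree on their common domain. If a complete pattern is supported, it therefore extends all the others. If none is, then no two supported partial patterns have disjoint holes, because their union would be complete and have probability above $1/2$. The holes are then nested, and we take the pattern with the smallest hole. This proves the claim.

Let $t'$ be a child of $t$. The restriction of $w_{t,z}$ to $V_{t'}$ is a pattern at $t'$, and it is partial only if $w_{t,z}$ is partial. Its probability given $Z_t=z$ therefore exceeds the threshold for its kind. This probability is an average of its probabilities given the states of $t'$. Hence some state $z'$ supports the restriction, and we set $g_{t'}(z)=z'$.

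With this choice, $w_{t',g_{t'}(z)}$ extends the restriction of $w_{t,z}$. At a leaf $i$, the pattern $w_{i,z}$ is the assignment $X_i=z$. Induction down the tree proves the lemma. ∎

### 4.2 Proof of Lemma 2

For $u$ in the subtree of $t$,
$$Q(x_{V_t}\mid Z_t=z)=\sum_{z'}Q(x_{V_t\setminus V_u},Z_u=z'\mid Z_t=z)\,Q(x_{V_u}\mid Z_u=z').$$
Bounding the last factor by its maximum gives
$$\Phi_t\ge\Phi_t(V_t\setminus V_u)+\Phi_u.\tag{3}$$
If $u$ has children $u_1,u_2$, their subtrees are independent given $Z_u$, and so
$$\Phi_u\ge\Phi_{u_1}+\Phi_{u_2}.\tag{4}$$

Call an invocation of Label *active* if it reaches Step 2. Let $a_t$ count the active invocations within $\mathrm{Label}(t)$, including itself. We prove by induction that every active invocation satisfies
$$\Phi_t\ge c(a_t+1)/2.$$

- If it makes no active call, then $a_t=1$ and $\Phi_t\ge\log2\ge c$.
- If it makes exactly one, at $u_1$, then $\Phi_t(V_t\setminus V_{u_1})\ge c$ because $u$ is deepest. By (3), $\Phi_t\ge c+ca_t/2$.
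- If it makes two, then (3) and (4) give $\Phi_t\ge c(a_{u_1}+a_{u_2}+2)/2=c(a_t+1)/2$.

Switches arise only in Step 4, at the leaf $u$ or at the two children of $u$. There are therefore at most $2a_o\le4\Phi_o/c\le14\Phi_o$ of them. Since $o$ has one state, $\Phi_o=\log(1/Q(x))$. ∎

### 4.3 Proof of Theorem 1

We use the classical shortcutting argument for Steiner trees. Alon et al. (2010) use Steiner trees for ancestral maximum likelihood, where the hidden values are optimized. Lemma 2 lets us treat the ordinary likelihood, where they are summed out.

Assume $L(Q)<\infty$. Run $\mathrm{Label}(o)$ on $X\sim P$, breaking ties by a fixed rule. Let $\zeta_t$ be the label of $t$, and let $\delta_t$ be the probability of a switch at $t$. By Lemma 2,
$$\sum_{t\ne o}\delta_t\le14L(Q).$$

Form a forest whose nodes are the pairs $(t,f)$, where $f$ maps the states of $t$ to $[q]$. The node $(t,f)$ represents the random variable $f(\zeta_t)$. For $t\ne o$, its parent is $(t^+,f\circ g_t)$, where $t^+$ is the parent of $t$. Define the distance between two random variables as the probability that they differ.

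The edge from $(t,f)$ to its parent has length at most $\delta_t$, so the forest has total length at most $14q^rL(Q)$. Its roots represent constants, and $(i,\mathrm{id})$ represents $X_i$.

In each component, list the root and then the nodes $(i,\mathrm{id})$ in depth-first order. Let $\Delta_i$ be the distance from $X_i$ to its predecessor in this list. A depth-first traversal uses each edge twice, so the triangle inequality gives
$$\sum_i\Delta_i\le28q^rL(Q).\tag{5}$$

Make the predecessor of $X_i$ its parent, giving $X_i$ no parent when the predecessor is a root. This network has in-degree at most one. By (2) and the optimality of $\hat{\mathcal T}$,
$$L(\hat{\mathcal T})\le\sum_i\varphi(\Delta_i).$$
Each $\Delta_i$ is a multiple of $1/m$, so $\varphi(\Delta_i)\le\Delta_i\log(eqm)$. With (5), this proves the first inequality. The second follows from (5) and the concavity and monotonicity of $\varphi$. ∎

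### 4.4 Proof of Theorem 2

**Lemma 3.** *Let $A=(A_1,\dots,A_d)$, and suppose that each $A_i$ and $W$ take values in $[q]$. Put $\kappa=\sum_iH(A_i)-I(A;W)$. Then $\kappa\ge0$ and*
$$\sum_iH(A_i\mid W)\le\min\{d,\ q+6\log(eq)\}\,\kappa.$$

*Proof.* Let $P_A$ be the law of $A$, and let $\Pi$ be the product of its marginals. Then
$$\kappa=\mathrm{KL}(P_A\|\Pi)+H(A\mid W).$$
Thus $0\le H(A_i\mid W)\le\kappa$ for every $i$, which gives the factor $d$. If $\kappa>1/4$, then
$$\sum_iH(A_i)\le\kappa+\log q\le(1+4\log q)\kappa,$$
which suffices. Assume from now on that $\kappa\le1/4$. Relabel values so that $0$ is a most likely value of each $A_i$, and let $p_i=\mathbb P(A_i\ne0)$.

*Step 1: all but $q-1$ coordinates are rarely nonzero.* For each value of $W$, choose a conditionally most likely value of $A$. Let $E$ be the resulting set of at most $q$ vectors. Every distribution $\pi$ satisfies $1-\max\pi\le H(\pi)$, so $P_A(E^c)\le H(A\mid W)$. The Hellinger bound gives
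$$\big(\sqrt{\Pi(E^c)}-\sqrt{P_A(E^c)}\big)^2\le\mathrm{KL}(P_A\|\Pi),$$
and hence $\Pi(E^c)\le2\kappa$.

Some set of at most $q-1$ coordinates distinguishes all vectors of $E$: keep adding a coordinate that increases the number of distinct projections. Let $J$ consist of the other coordinates, and put $\sigma=\sum_{i\in J}p_i$. Each assignment outside $J$ has at most one completion in $E$. Therefore
$$1-2\kappa\le\Pi(E)\le\prod_{i\in J}(1-p_i)\le e^{-\sigma}.$$
Since $\kappa\le1/4$, it follows that $\sigma\le3\kappa$.

*Step 2: their information about $W$ is nearly subadditive.* Let $\omega_w=\mathbb P(W=w)$ and $\mu_{iw}=\mathbb P(A_i\ne0,W=w)$. Define $b_i=\sum_w\mu_{iw}\log(1/\omega_w)$. Apply (2) conditionally on $W=w$, with the constant predictor $0$:
$$H(A_i\mid W)\le\sum_w\mu_{iw}\log\frac{eq\,\omega_w}{\mu_{iw}}\le p_i\log\frac{eq^2}{p_i}-b_i.$$
The last step uses $\sum_w\mu_{iw}\log(1/\mu_{iw})\le p_i\log(q/p_i)$. Since $p_i\log(1/p_i)\le H(A_i)$,
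$$H(A_i\mid W)\le H(A_i)+p_i\log(eq^2)-b_i.\tag{6}$$

Now write $I(A_J;W)=\mathbb E\log\big(\mathbb P(W\mid A_J)/\omega_W\big)$, and let $\nu=\mathbb P(A_J\ne0)\le\sigma$. The event $A_J\ne0$ contributes at most $\sum_{i\in J}b_i$. On its complement the quotient is at most $1/(1-\nu)$, so the complement contributes at most $(1-\nu)\log\frac1{1-\nu}\le\nu$. Thus $\sum_{i\in J}b_i\ge I(A_J;W)-\sigma$.

Summing (6) over $J$ gives
$$\sum_{i\in J}H(A_i\mid W)\le\sum_{i\in J}H(A_i)-I(A_J;W)+2\sigma\log(eq)\le\kappa+6\kappa\log(eq).$$
Here we used $I(A;W)\le I(A_J;W)+\sum_{i\notin J}H(A_i)$. The coordinates outside $J$ add at most $(q-1)\kappa$. ∎

To prove the theorem, let $\alpha=\min\{d,q+6\log(eq)\}\ge2$ and $h_v=H(X_v\mid X_{\mathrm{Pa}(v)})$. Root each component of the forest underlying $\mathcal G$, and let $v^+$ be the neighbor of $v$ toward the root. Then
$$L(\hat{\mathcal T})\le\sum_vH(X_v\mid X_{v^+}),$$
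with no conditioning at roots.

Call $v$ *rising* if $\mathcal G$ contains the arc $v\to v^+$. Let $\mathcal R(v)$ be the set of rising $u$ with $u^+=v$. If $v$ is rising or is a root, then $\mathrm{Pa}(v)=\mathcal R(v)$. Otherwise $\mathrm{Pa}(v)=\mathcal R(v)\cup\{v^+\}$. Let $S$ be the sum of $H(X_u)$ over the rising $u$ for which $u^+$ is not rising. We split the vertices into three classes.

- A non-rising $v$ has $H(X_v\mid X_{v^+})\le h_v+\sum_{u\in\mathcal R(v)}H(X_u)$. This class contributes at most $\sum_{v\text{ not rising}}h_v+S$.
- The rising $u$ with non-rising $u^+$ contribute at most $S$.
- Group the remaining $u$ by the rising vertex $v=u^+$. By Lemma 3, they contribute at most
$$\alpha\sum_{v\text{ rising}}\Big(\sum_{u\in\mathcal R(v)}H(X_u)-H(X_v)+h_v\Big)=\alpha\Big(\sum_{v\text{ rising}}h_v-S\Big).$$

Since $\alpha\ge2$, the total is at most $\alpha\sum_vh_v=\alpha L(\mathcal G)$. ∎

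### 4.5 Proof of Theorem 3

We use two published facts.

1. There is a constant $\eta>0$ for which it is NP-hard to distinguish satisfiable 3CNF formulas from those in which every assignment violates at least an $\eta$ fraction of the clauses. This holds when each clause has three distinct variables and each variable occurs in exactly five clauses (Feige, 1998). We call these *yes* and *no* instances.
2. For every $\ell$, there is a 4-regular graph of girth greater than $\ell$ with $e^{O(\ell)}$ vertices (Erdős and Sachs, 1963). By Petersen's theorem, its edges split into two 2-factors, that is, spanning unions of disjoint cycles.

Fix $s\ge3$, and let $k=s+2$ and $K=2s-1$. We prove (ii) and then deduce (i).

**Step 1: a graph problem.** Let $\ell=\lceil24(K+1)/\eta\rceil$, and take a graph from Fact 2 with $M=e^{O(K)}$ vertices. Let $\Gamma$ consist of one disjoint copy of it for each variable of the formula. Assign the two 2-factors of each copy to the two literals of that variable. Write $h$ for the number of vertices of $\Gamma$.

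An *item* is a clause together with one edge from the 2-factor of each of its literals. Let $N$ be the number of items, so that $N=\frac53M^2h\le2h^3$. Each edge belongs to at most $D=5M^2$ items. Let $U_i$ be the six endpoints of the edges of item $i$. These edges lie in different copies, so they are the only edges of $\Gamma$ inside $U_i$. A subgraph *serves* an item if it contains one of its three edges.

**Lemma 4.** *In a yes instance, a subgraph of $\Gamma$ of treewidth two serves every item. In a no instance, every subgraph of treewidth at most $K$ leaves at least $\eta N/2$ items unserved.*

*Proof.* In a yes instance, take the 2-factors of the true literals.

For a no instance, restrict the subgraph to one copy and root a tree decomposition of width at most $K$. While more than $\ell$ vertices remain, take a deepest bag whose subtree contains more than $\ell$ remaining vertices. Mark the remaining vertices of that bag, and then discard all vertices in its subtree.

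This marks at most $(K+1)M/\ell$ vertices. The unmarked vertices induce components of size at most $\ell$, which are trees by the girth bound. The subgraph therefore has at most $M+4(K+1)M/\ell\le(1+\eta/6)M$ edges in this copy.

For a literal $l$, let $\xi_l$ be the fraction of the $M$ edges of its 2-factor that lie in the subgraph. We have shown that $\xi_l+\xi_{\neg l}\le1+\eta/6$. Independently set each variable $x$ to true with probability $\xi_x$. Each literal $l$ is then false with probability at most $1-\xi_l+\eta/6$. Hence a clause is violated with probability at most $\prod_l(1-\xi_l)+\eta/2$, where the product runs over its literals. This product is the fraction of its items left unserved. The average violation probability is at least $\eta$, which proves the claim. ∎

**Step 2: a cover-free family.** Call a vector in $[q]^s$ *even* or *odd* according to its coordinate sum. At least $q^s/2$ vectors are even. Any assignment to fewer than $s$ coordinates extends to an odd vector.

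Let $F=\lfloor\exp(q^s/(24s^2))\rfloor$. There are sets $S_1,\dots,S_F$ of even vectors such that none is contained in a union of at most $K$ others. This is the standard random construction of a cover-free family (see Erdős, Frankl and Füredi, 1985). Put each even vector into each set independently with probability $1/(K+1)$. For a given set and at most $K$ others, a vector lies in the first and in none of the others with probability at least $1/(e(K+1))$. The failure probability is thus at most
$$F^{K+1}\exp\Big(-\frac{q^s}{2e(K+1)}\Big)\le\exp\Big(\frac{q^s}{12s}-\frac{q^s}{4es}\Big)<1.$$

**Step 3: the dataset.** As in Srebro (2003), limited independence keeps the number of rows polynomial. Let
$$\lambda=2q^s(h+1)^K(h+s),$$
and choose a prime $p$ with $\lambda^2<p\le2\lambda^2$. Fix a map $\psi$ from $\mathbb F_p$ onto $[q]^s$ and a map $\psi_0$ from $\mathbb F_p$ onto the odd vectors, both with all fibers of size at least $p/(2q^s)$.

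Each of the $B=p^{K+1}$ polynomials $\pi$ over $\mathbb F_p$ of degree at most $K$ defines vectors
$$y_0=\psi_0(\pi(0)),\qquad y_g=\psi(\pi(g))\quad(1\le g<p).$$
Values of a random such polynomial at $K+1$ distinct points are independent and uniform. So any prescription of at most $K+1$ of these vectors, with $y_0$ odd if it is prescribed, is met by at least $\beta B$ polynomials, where $\beta=(2q^s)^{-(K+1)}$.

The dataset has the following columns:

- a binary column for each vertex of $\Gamma$;
- a vector $R$ of $s$ columns;
- a vector $Y_{i,g}$ of $s$ columns, for each item $i$ and each $1\le g<p$;
- a binary column $C_{i,g,f}$, for each such $i,g$ and each $1\le f\le F$.

It has two kinds of rows.

- *Background rows.* For each independent set $W$ of $\Gamma$ with $|W|\le K$, and each $\rho\in[q]^s$, there are $\lambda B$ identical rows. The vertex columns are the indicator of $W$. The vector $R$ and all vectors $Y_{i,g}$ equal $\rho$. All $C$ columns are zero.
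- *Block $i$.* For each item $i$, there is one row for each polynomial $\pi$. The vertex columns are the indicator of $U_i$. We set $R=y_0$, $Y_{i,g}=y_g$ and $C_{i,g,f}=\mathbf 1\{y_g\in S_f\}$. For $i'\ne i$, we set $Y_{i',g}=y_0$ and $C_{i',g,f}=0$.

For fixed $q$ and $s$, the construction takes polynomial time. The number of rows satisfies $m\le B(\lambda q^s(h+1)^K+N)$. Using the definition of $\lambda$, together with $N\le\lambda$ and $p\le\lambda^3$, we get
$$m(h+s)\le N(p-1)B,\qquad\log m\le(3K+7)\log\lambda.\tag{7}$$
Define $\theta$ by $m\theta=2sDq\,N(p-1)B$.

**Step 4: yes instances.** For each item $i$, choose an edge $\{a,b\}$ serving it in the subgraph of Lemma 4. Give the vertex columns and the $R$ columns no parents. Give the $j$th column of $Y_{i,g}$ the parents $a,b,R_j$. Give $C_{i,g,f}$ the parents $a$, $b$ and all columns of $Y_{i,g}$.

To bound the treewidth, take a width-two decomposition of the subgraph and add $R$ to every bag. For each $(i,g)$, write $Y=Y_{i,g}$, and attach to a bag containing $a,b$ the path of bags
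$$\{a,b,Y_1,\dots,Y_j,R_j,\dots,R_s\},\qquad j=1,\dots,s.$$
To the last of these attach the bags $\{a,b,Y_1,\dots,Y_s,C_{i,g,f}\}$. This is a tree decomposition of the moral graph, of width $s+2=k$.

Every row satisfies
$$C_{i,g,f}=X_aX_b\,\mathbf 1\{Y_{i,g}\in S_f\}.$$
Indeed, $X_aX_b=0$ in the background, $X_aX_b=1$ in block $i$, and $Y_{i,g}$ is odd in every other block. The $C$ columns therefore contribute no loss.

The $j$th column of $Y_{i,g}$ equals $R_j$ unless $X_a=X_b=1$, which happens in at most $DB$ rows. It contributes at most $DB\log q$ to $mL(\mathcal G)$. Each of the $h+s$ parentless columns contributes at most $m\log q$. By (7),
$$m\,\mathrm{OPT}_k\le\big(m(h+s)+N(p-1)sDB\big)\log q\le m\theta.$$

**Step 5: no instances.** Consider a network whose moral graph has treewidth at most $K$. By Lemma 4, the edges of $\Gamma$ in this moral graph leave at least $\eta N/2$ items unserved. Fix such an item $i$, a column $C=C_{i,g,f}$, and its parent set $A$. Since $C$ and $A$ form a clique, $|A|\le K$. Since $i$ is unserved, $W=A\cap U_i$ is independent in $\Gamma$. We claim that
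$$m\,H(C\mid X_A)\ge\beta B\log\lambda.\tag{8}$$

For $u\ge1$, let *group $u$* consist of the columns of $Y_{i,u}$ and the columns $C_{i,u,f'}$. Let *group $0$* consist of $R$ and the $Y$ columns of all other items. In block $i$, the vector $y_u$ determines group $u$. Let $J_u\subseteq\{1,\dots,s\}$ be the set of coordinates of the $R$ or $Y$ columns of group $u$ that lie in $A$. Then $\sum_u|J_u|\le K=2s-1$.

By the cover-free property, some $y\in S_f$ lies in no $S_{f'}$ with $C_{i,g,f'}\in A$. Prescribe $y_g=y$. We now choose a vector $\rho$, and prescribe an odd $y_u$ for each other group that meets $A$.

- If $|J_g|<s$, let $\rho$ be an odd vector that agrees with $y$ on $J_g$, and prescribe $y_u=\rho$.
- If $|J_g|=s$, let $\rho=y$. Every other $J_u$ has size below $s$, so we can prescribe an odd $y_u$ that agrees with $\rho$ on $J_u$.

We have prescribed at most $K+1$ vectors, so at least $\beta B$ rows of block $i$ comply. In these rows $C=1$, every $C$ column in $A$ is zero, and every $R$ or $Y$ column in $A$ equals the corresponding coordinate of $\rho$. Thus these rows agree on $A$ with the $\lambda B$ background rows indexed by $(W,\rho)$.

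At most $B$ rows of the whole dataset have $C=1$. In each complying row, therefore, $P(C=1\mid X_A)\le1/\lambda$. This proves (8).

Summing (8) over the unserved items and all $g,f$, and using (7), gives
$$\frac{\mathrm{OPT}_K}\theta\ge\frac{\eta\beta F}{4sDq}\log\lambda\ge\frac{\eta\beta F}{4sDq(3K+7)}\log m.\tag{9}$$
We have $\log F\ge q^s/(24s^2)-\log2$, $\log(1/\beta)=O(s^2\log q)$ and $\log D=O(s)$. This proves (ii).

**Step 6: treewidth two.** For (i), choose $s\ge 3$ so that $2s-1$ is at least the given $K$. Build the same dataset using only the set $S_1$, and then delete the $R$ and $Y$ columns.

In a yes instance, give $C_{i,g,1}$ the parents $a,b$. The moral graph has treewidth two. The column $C_{i,g,1}$ is zero unless $X_a=X_b=1$, so it contributes at most $DB\log2$ to $mL(\mathcal G)$. Hence $\mathrm{OPT}_2\le\theta$. In a no instance, Step 5 applies unchanged and gives (9) with $F=1$. ∎

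## 5 Conclusion and Discussion

For a fixed alphabet and a fixed treewidth $k\ge2$, the optimal negative log-likelihood can be approximated within $O(\log m)$, and no better order is possible unless P = NP. The doubly exponential dependence on $k$ is also necessary. A single tree, computed without knowing $k$, achieves the upper bound for every $k$ and a constant ratio against polytrees.

Two questions remain. For fixed $q$ and large $k$, the logarithm of the best constant lies between $\Omega(q^{k}/k^2)$ and $O(q^{k})$, and we do not know its exact order. In addition, Theorem 3 concerns algorithms that output fully observed networks. It leaves open whether an algorithm that introduces hidden variables can achieve a constant ratio against latent tree models.
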